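# Logical Omniscience With Many Agents: Axioms and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella studied the logic of a single KD45 or S5 agent in awareness structures and in impossible-worlds structures. We give sound and complete axiomatizations of both propositional logics for any finite number of agents, each with her own class of frames closed under disjoint unions and generated subframes. The rules are explicit for the usual classes; in general they have a side condition on finite graphs. When at least two of the classes are serial but not reflexive, satisfiability is either in NP/poly or PSPACE-hard, and we determine which. For the usual classes it is NP-complete. We also axiomatize arbitrarily nested probability formulas for KD45 and S5 agents with discrete, introspective probabilities. With two or more such agents, satisfiability is NP-complete for impossible worlds and PSPACE-complete for awareness.

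## 1 Introduction

In the possible-worlds account of knowledge, an agent knows every tautology and every consequence of what she knows. This *logical omniscience* is a poor description of an adversary in a security protocol or of a player with limited time to think. Two well-known remedies keep the possible worlds and add something to them:

- with *awareness* [Fagin and Halpern 1988], an agent can know only formulas that she is aware of;
- with *impossible worlds* [Rantala 1982], she may entertain worlds that violate the laws of logic.

In the absence of further constraints, the two are equally expressive [Wansing 1990; Fagin et al. 1995]. Halpern and Pucella [2007] (HP below) showed that they come apart once the agent must consider a logically possible world possible. HP proposed axiom systems for one KD45 or S5 agent, with and without unnested probability formulas, and gave NP-completeness results.

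Most applications involve several agents, who need not obey the same assumptions. Here each agent has an arbitrary class of frames, closed under disjoint unions and generated subframes, and no condition links different agents. We show that the resulting logic is governed by homomorphisms from these frames to finite graphs. This gives a complete axiomatization (Theorem 3.4) and an exact criterion for the two approaches to agree (Corollary 3.5). It also gives a complexity dichotomy whenever at least two of the classes are serial but not reflexive (Theorem 4.2).

For KD45 and S5 agents with discrete, introspective probabilities, we then allow arbitrary nesting of knowledge and likelihood. With at least two agents, one approach is NP-complete and the other PSPACE-complete (Corollary 5.3).

The results also correct the one-agent case. HP's system for KD45 impossible-worlds structures is incomplete, as are their five probabilistic systems; counterexamples appear in Sections 3 and 5. These remarks and our theorem references concern the arXiv version of HP. We have not compared it with the journal version.

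Explicit knowledge has been axiomatized when awareness is generated by primitive propositions [Halpern 2001; van Ditmarsch et al. 2013]. Here, as in HP, awareness is unrestricted. The closest work on complexity concerns diamond-free fragments of particular normal modal logics [Hemaspaandra, Schnoor, and Schnoor 2010; Achilleos 2016]. The idea that one successor per world suffices for the usual serial frames appears there, as does the argument for transitive frames in Proposition 3.1. Our dichotomy is in the spirit of Spaan's [1993] classification for combinations of normal logics. Its dividing line is different, since a failure of explicit knowledge need not be witnessed by a possible world.

## 2 The Two Approaches: A Review

### 2.1 Frames

Fix agents $1,\dots,n$ and a countably infinite set of primitive propositions. Formulas are built with $\neg$, $\wedge$, and $K_1,\dots,K_n$. We write $|\varphi|$ for the length of $\varphi$ as a string. Its *depth* is the maximal nesting of modal operators.

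A *frame* is a pair $F=(W,R)$ with $W\neq\varnothing$ and $R\subseteq W\times W$. Let $R^j(w)$ be the set of endpoints of walks of length exactly $j$ from $w$. A *frame condition* is a nonempty class of frames closed under isomorphism, disjoint unions, and generated subframes. It is serial, reflexive, transitive, or Euclidean if all its frames are.

A condition is *active* if it is serial but not reflexive. It is *standard* if it is not active, or is transitive, or is Euclidean, or is the class KD of all serial frames, or is the class KDB of all serial symmetric frames. Every combination of seriality, reflexivity, symmetry, transitivity, and the Euclidean property defines a standard condition.

Each agent $i$ has a condition $\mathcal F_i$, and we call her active if $\mathcal F_i$ is. Both approaches start with a Kripke structure $(W,R_1,\dots,R_n,\pi)$ such that $(W,R_i)\in\mathcal F_i$ for all $i$. At worlds of $W$, primitive propositions and connectives have their usual meaning. Validity and satisfiability refer to these worlds.

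### 2.2 Awareness

An *awareness structure* adds a set $\mathcal A_i(w)$ of formulas for each $i$ and $w\in W$. The formula $K_i\varphi$ holds at $w$ iff $\varphi\in\mathcal A_i(w)$ and $\varphi$ holds throughout $R_i(w)$.

### 2.3 Impossible Worlds

An *impossible-worlds structure* instead adds a set $I_i(w)$ of impossible worlds for each $i$ and $w\in W$. The formulas true at an impossible world form an arbitrary set. Now $K_i\varphi$ holds at $w$ iff $\varphi$ holds throughout $R_i(w)\cup I_i(w)$.

Transitivity and the Euclidean property may or may not be extended to the impossible worlds. We record this choice by a *mode* $m_i\subseteq\{4,5\}$:

- if $4\in m_i$, then $\mathcal F_i$ must be transitive, and $wR_iv$ implies $I_i(v)\subseteq I_i(w)$;
- if $5\in m_i$, then $\mathcal F_i$ must be Euclidean, and $wR_iv$ implies $I_i(w)\subseteq I_i(v)$.

HP have one agent and a fixed set $W'$ of worlds that she considers possible. Thus $R=W\times(W\cap W')$ and $I(w)=W'-W$. Up to passing to generated substructures, their impossible-worlds structures are our one-agent structures of mode $\{4,5\}$.

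A *specification* $\mathcal S$ consists of the conditions $\mathcal F_i$, a choice of approach, and the modes. For awareness we put $m_i=\varnothing$. A Kripke structure on the appropriate frames counts as an $\mathcal S$-structure, with full awareness or with no impossible worlds.

## 3 Expressive Power

A *homomorphism* between pointed frames $(F,w)$ and $(H,h)$ is a map, not necessarily onto, that sends $w$ to $h$ and edges to edges. A *$d$-homomorphism* is required to preserve only the edges that start at distance less than $d$ from $w$. Both kinds of map are closed under composition.

We call $(H,h)$ a *target* (resp., *$d$-target*) of $\mathcal F$ if it receives a homomorphism (resp., $d$-homomorphism) from some $(F,w)$ with $F\in\mathcal F$. We can always take $F$ to be generated by $w$. A *local target* is a $d$-target for every $d$.

Five small frames, each with point $0$, recur throughout.

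| Frame | Edges |
|---|---|
| $\mathsf O$ | none (one world) |
| $\mathsf T$ | $0\to0$ |
| $\mathsf D$ | $0\to1,\ 1\to1$ |
| $\mathsf B$ | $0\to1,\ 1\to0$ |
| $\mathsf E$ | $0\to1,\ 1\to0,\ 1\to1$ |

Every pointed frame maps homomorphically to $\mathsf T$. Every pointed frame with an irreflexive point maps to $\mathsf E$.

**Proposition 3.1:** *Let $\mathcal F$ be active, and either transitive or Euclidean. A finite pointed frame is a target of $\mathcal F$ iff it receives a homomorphism from $\mathsf D$.*

*Proof.* Take an irreflexive world $w$ in a frame of $\mathcal F$. No edge of the subframe generated by $w$ enters $w$. This is immediate for transitive frames, and in Euclidean frames every successor is reflexive. So $\mathsf D$ is a target, as is everything it maps to.

Conversely, let $g:(F,w)\to(H,h)$ be a homomorphism with $H$ finite. If $F$ is Euclidean, any successor $v$ of $w$ gives $h\to g(v)\to g(v)$. If $F$ is transitive, take an infinite walk $w,v_1,v_2,\dots$. There are $j<k$ with $g(v_j)=g(v_k)$, and then $h\to g(v_j)\to g(v_j)$. ∎

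Let $\Sigma$ be a finite set of formulas closed under subformulas. A *$\Sigma$-type* is a subset of $\Sigma$ that respects $\neg$ and $\wedge$. It is determined by an arbitrary choice of the primitive propositions and $K$-formulas that it contains. For a type $s$, put
$$s/i=\{\psi: K_i\psi\in s\},\qquad \hat s=\bigwedge_{\psi\in s}\psi\wedge\bigwedge_{\psi\in\Sigma-s}\neg\psi .$$
Write $s\to_i t$ if

- $s/i\subseteq t$;
- $s/i\subseteq t/i$, in case $4\in m_i$; and
- $t/i\subseteq s/i$, in case $5\in m_i$.

If $wR_iv$ in an $\mathcal S$-structure, then the types of $w$ and $v$ are related by $\to_i$. For the last two clauses, note that $R_i\cup I_i$ can only shrink along an $R_i$-edge when $4\in m_i$, and can only grow when $5\in m_i$.

We build frames by *gluing*, a construction familiar from combinations of modal logics [Goranko and Passy 1992; Fine and Schurz 1996]. Start with one world $w_0$. At each stage, for every world $u$ and agent $i$ such that $u$ is not yet in an $i$-component, attach a fresh copy of a chosen point-generated frame, identifying its point with $u$. This copy is an *$i$-component* with *root* $u$.

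In the limit, $(W,R_i)$ is the disjoint union of the $i$-components. Each world is the root of all its components except the one in which it was created. The components form a tree, so a walk from $w_0$ enters a component through its root. Moreover, the distance of a world from that root, within the component, is at most its distance from $w_0$.

**Theorem 3.2:** *Let $d\geq3$ bound the depth of the formulas in $\Sigma$. The following are equivalent for a $\Sigma$-type $s$.*

*(a) $s$ is the type of a possible world in some $\mathcal S$-structure.*

*(b) $s$ belongs to a set $H$ of types such that $(H,\to_i,t)$ is a target of $\mathcal F_i$ for all $t\in H$ and all $i$.*

*(c) The same as (b), with "$d$-target" in place of "target".*

*Proof.* To get (b) from (a), let $H$ consist of the types realized in the structure. Clearly (b) implies (c).

Assume (c). Glue, starting from a world $w_0$ with label $\lambda(w_0)=s$. At a world labeled $t$, use a frame of $\mathcal F_i$ with a $d$-homomorphism to $(H,\to_i,t)$, and label the new worlds by that map. Then $(W,R_i)\in\mathcal F_i$, and $uR_iv$ implies $\lambda(u)\to_i\lambda(v)$ whenever $u$ is at distance less than $d$ from $w_0$. If $m_i\ne\varnothing$, this implication holds for all $u$, since every world of a point-generated transitive or Euclidean frame is within distance 2 of the point.

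Read $\pi$ off the labels. For awareness, put $\mathcal A_i(u)=\lambda(u)/i$. For impossible worlds, let $z_\psi$ be a world at which every formula except $\psi$ is true, and put
$$I_i(u)=\{z_\psi:\psi\notin\lambda(u)/i\}.$$
The definition of $\to_i$ gives the inclusions required by $m_i$.

In both cases, $K_i\psi$ holds at $u$ iff $\psi\in\lambda(u)/i$ and $\psi$ holds throughout $R_i(u)$. We claim that $\psi\in\Sigma$ holds at $u$ iff $\psi\in\lambda(u)$, provided that the depth of $\psi$ plus the distance of $u$ from $w_0$ is at most $d$. This follows by induction on $\psi$. In the only nontrivial step, $K_i\psi\in\lambda(u)$ puts $\psi$ in the label of every $v\in R_i(u)$, where the induction hypothesis applies. So $w_0$ has type $s$. ∎

Conversely, formulas can detect targets. Given a finite frame $H$, choose satisfiable propositional formulas $c_x$, for $x\in H$, that are mutually exclusive and jointly exhaustive. Let
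$$\chi_i(H,h,d)=c_h\wedge\bigwedge_{j<d}K_i^j\bigwedge_{x\in H}\Big(c_x\Rightarrow K_i\bigvee_{x\to y}c_y\Big).$$
If this formula holds at $w$, then coloring each world by the $c_x$ true there is a $d$-homomorphism from $(W,R_i,w)$. Given such a $d$-homomorphism, we can color its domain accordingly and glue on frames for the other agents, obtaining a Kripke structure that satisfies the formula. Thus $\chi_i(H,h,d)$ is satisfiable iff $(H,h)$ is a $d$-target of $\mathcal F_i$. Together with Theorem 3.2, this proves the following.

**Corollary 3.3:** *Let $\mathcal S$ and $\mathcal S'$ have empty modes. Every $\mathcal S$-satisfiable formula is $\mathcal S'$-satisfiable iff, for all $i$ and $d$, every finite $d$-target of $\mathcal F_i$ is a $d$-target of $\mathcal F'_i$.*

We turn to axioms. As in HP, *Prop* consists of the instances of propositional tautologies and *MP* is modus ponens. Below, $\Gamma$ and $\Delta$ are finite sets of formulas, and $K_i\Gamma$ abbreviates $\bigwedge_{\psi\in\Gamma}K_i\psi$.

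- ($Ver_i$) $K_i\varphi\Rightarrow\varphi$.
- ($Con_i$) From $\neg\bigwedge\Gamma$ infer $\neg K_i\Gamma$.
- ($Sym_i$) From $\bigwedge\Gamma\Rightarrow\bigvee_{\psi\in\Delta}K_i\psi$ infer $K_i\Gamma\Rightarrow\bigvee\Delta$.
- ($DC_i^m$) From $\neg\big(\bigwedge\Gamma\wedge\beta\wedge\bigwedge_{\psi\in\Delta}(K_i\psi\Rightarrow\psi)\big)$ infer $\neg(K_i\Gamma\wedge\beta)$. Here $\beta$ is a possibly empty conjunction of formulas $K_i\psi$, allowed only if $4\in m$, and formulas $\neg K_i\psi$, allowed only if $5\in m$.
- ($Hom_i$) From $\bigvee_{t\in H}\hat t$ infer $\neg\hat s$, provided that $H$ is a set of $\Sigma$-types for some $\Sigma$, $s\in H$, and $(H,\to_i,s)$ is not a target of $\mathcal F_i$.

$Con_i$ is the familiar consistency rule of non-normal modal logic, and $DC_i^m$ extends HP's axioms *DC* and *KC*. The rule $Hom_i$ resembles the stable canonical rules of Bezhanishvili, Bezhanishvili, and Iemhoff [2016]. Its side condition need not be decidable for an arbitrary $\mathcal F_i$.

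**Theorem 3.4:** *For every specification $\mathcal S$, a sound and complete axiomatization is obtained by adding to Prop and MP, for each agent $i$, the principle in any applicable row below.*

| $\mathcal F_i$ | Principle |
|---|---|
| not serial | none |
| reflexive | $Ver_i$ |
| KD | $Con_i$ |
| KDB | $Sym_i$ |
| active, and transitive or Euclidean | $DC_i^{m_i}$ |
| arbitrary | $Hom_i$ |

*Proof.* We begin with soundness, which is immediate for $Ver_i$ and $Con_i$. For $Sym_i$, suppose that $K_i\Gamma$ holds at $w$. A successor of $w$ satisfies $\Gamma$, and hence $K_i\psi$ for some $\psi\in\Delta$. By symmetry, $\psi$ holds at $w$.

For $DC_i^{m_i}$, suppose that $K_i\Gamma\wedge\beta$ holds at $w$. Then $\bigwedge\Gamma\wedge\beta$ holds at every successor. It suffices to find a successor satisfying $K_i\psi\Rightarrow\psi$ for all $\psi\in\Delta$. In the Euclidean case any successor will do. In the transitive case, each formula $K_i\psi\wedge\neg\psi$ holds at no more than one position of an infinite walk from $w$, so any sufficiently late position will do.

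For $Hom_i$, suppose that the premise is valid and $\hat s$ holds at $w$. Sending worlds to their types is then a homomorphism to $(H,\to_i,s)$, contrary to the side condition.

For completeness, let $\varphi$ be consistent and let $\Sigma$ be its set of subformulas. Let $H$ consist of the types $t$ for which $\hat t$ is consistent. Then $\bigvee_{t\in H}\hat t$ is provable, and some member of $H$ contains $\varphi$. More generally, every consistent Boolean combination of members of $\Sigma$ is true under some $t\in H$. By Theorem 3.2, it suffices to show that $(H,\to_i,s)$ is a target for each $s\in H$ and each $i$.

- If $\mathcal F_i$ is not serial, it contains $\mathsf O$, which maps to everything.
- $Ver_i$ gives $s\to_is$, so $\mathsf T$ maps to $(H,\to_i,s)$.
- $Con_i$ makes $\bigwedge(t/i)$ consistent for every $t\in H$. So $(H,\to_i)$ is itself serial.
- For $Sym_i$, put $\Gamma=s/i$ and $\Delta=\{\psi\notin s:K_i\psi\in\Sigma\}$. The conclusion of the rule contradicts $\hat s$, so the premise is unprovable. A type $t\in H$ falsifying the premise satisfies $s\to_it\to_is$, and $\mathsf B\in\mathcal F_i$.
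- For $DC_i^{m_i}$, put $\Gamma=s/i$ and $\Delta=\{\psi:K_i\psi\in\Sigma\}$, and let $\beta$ collect all permitted conjuncts of $\hat s$. Again the premise is unprovable. A type $t\in H$ falsifying it satisfies $s\to_it\to_it$, and Proposition 3.1 applies.
- For $Hom_i$, if $(H,\to_i,s)$ were not a target, the rule would prove $\neg\hat s$. ∎

**Corollary 3.5:**

*(a) One-agent specifications with standard conditions give exactly eight logics.*

*(b) For any $n$ and any fixed frame conditions, impossible-worlds structures and awareness structures have the same valid formulas iff $m_i=\varnothing$ for every active agent $i$.*

*Proof.* For (a), the candidates are the systems with no principle, $Con$, $Sym$, $Ver$, and $DC^m$ for the four modes. The first is the only one without $\neg K(p\wedge\neg p)$.

The formula $KKp\Rightarrow p$ is valid for $Sym$ and $Ver$. It fails for $Con$ and $DC^m$, in the Kripke structure on $\mathsf D$ with $p$ true only at 1. The formula $\neg K(Kp\wedge\neg p)$ is valid for $DC^m$ and $Ver$. It fails for $Con$ and $Sym$, in the Kripke structure on $\mathsf B$ with $p$ true only at 0.

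To separate the modes, consider
$$\alpha_4=(K\neg Kp\Rightarrow\neg Kp),\qquad \alpha_5=(KKp\Rightarrow Kp).$$
Looking at a successor shows that $\alpha_j$ is valid if $j\in m$. For the converse, use $\mathsf D$ with $p$ true at both worlds. If $4\notin m$, let the known formulas be $\{p,\neg Kp\}$ at 0 and $\varnothing$ at 1. If $5\notin m$, let them be $\{Kp\}$ at 0 and $\{p,Kp\}$ at 1. These labelings respect $\to$, so by Proposition 3.1 and Theorem 3.2 they refute $\alpha_4$ and $\alpha_5$, respectively.

For (b), if all active agents have empty mode, Theorem 3.4 gives the same system for both approaches. Otherwise, for some active agent $i$, either $\alpha_4$ or $\alpha_5$ is valid for impossible worlds but not for awareness. The countermodels extend to $n$ agents because their types mention only $K_i$, so that $t\to_jt$ for $j\ne i$. ∎

This also shows why HP's Theorem 3.5(b) needs correction. Their axiom *KC* is $K\Gamma\Rightarrow\bigvee_jK\psi_j$, asserted whenever $\bigwedge\Gamma\Rightarrow\bigvee_jK\psi_j$ follows from *Prop*, *MP*, and *Ver*. Such a derivation uses finitely many instances of *Ver*, so *KC* follows from $DC^{\{5\}}$. It therefore cannot prove $\alpha_4$, which is valid in their KD45 impossible-worlds structures. The rule $DC^{\{4,5\}}$ fills the gap.

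## 4 The Complexity of Satisfiability

A frame is *functional* if every world has exactly one successor. We take pointed functional frames to be generated by their points. If such a frame is a local target of a serial condition, it remains one when its point is moved $j$ steps forward. Indeed, a $(d+j)$-homomorphism from $(F,w)$ yields a $d$-homomorphism from $(F,w')$ for any $w'\in R^j(w)$.

An active condition is

- *deterministic* if every finite target receives a homomorphism from a functional local target;
- *thin* if every finite target receives a homomorphism from a local target among $\mathsf T,\mathsf D,\mathsf B,\mathsf E$.

Active transitive or Euclidean conditions are deterministic and thin, by Proposition 3.1. So is KDB, using $\mathsf B$. The class KD is deterministic, using $\mathbb N$ with the successor relation.

We first show that a failure of determinism lets a formula force two different worlds at the end of walks of the same length. The *profile* of a $d$-homomorphism $g:(F,w)\to(H,h)$ is the sequence of sets $P_j=g(R^j(w))$, for $j\le d$. A *fork* for $\mathcal F$ consists of

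- a finite $(H,h)$ with $h$ irreflexive;
- a $d$-homomorphism to it from some $(F,w)$ with $F\in\mathcal F$, whose profile is minimal under componentwise inclusion among all such maps;
- a number $k\le d$ and distinct $a,b\in P_k$.

The fork is *proper* if $w\notin R^k(w)$ or $h\notin\{a,b\}$. In a proper fork, no world of $R^k(w)$ that is mapped to $a$ or $b$ is $w$ itself.

**Proposition 4.1:** *An active condition that is not deterministic has a fork. If it has no proper fork, then it is thin.*

*Proof.* Let $(H,h)$ be any finite target with $h$ irreflexive. For each $d$, choose a $d$-homomorphism to it with minimal profile. For its domain $(F,w)$, put
$$\Omega_d=\{(j,j'):R^j(w)\cap R^{j'}(w)\neq\varnothing\}.$$
By diagonalization, pass to a subsequence of values of $d$ along which each $P_j$, and the membership of each pair in $\Omega_d$, is eventually constant. Write $P_j$ and $\Omega$ for the limits, and let $J=\{j:(0,j)\in\Omega\}$. The following facts hold in each serial frame, within the range of the profile, and so pass to the limit.

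1. $P_0=\{h\}$, every $P_j$ is nonempty, and each member of $P_{j+1}$ has a predecessor in $P_j$.
2. If $(j,j')\in\Omega$, then $(j+1,j'+1)\in\Omega$ and $P_j\cap P_{j'}\neq\varnothing$.
3. $J$ is closed under addition, and $P_j\subseteq P_{j+s}$ for $s\in J$.

Let $L$ be the quotient of $\mathbb N$ by the equivalence relation generated by $\Omega$, with edges $[j]\to[j+1]$ and point $[0]$. By (2), it is functional. It is also a local target. Given $e$, choose $d$ such that $\Omega_d$ and $\Omega$ agree on $\{0,\dots,e\}^2$, and send $R^j(w)$ to $[j]$ for $j\le e$.

If every $P_j$ is a singleton, then (1) and (2) give a homomorphism from $L$ to $(H,h)$. Otherwise there is a fork. Since the condition is not deterministic, some finite target $H_0$ receives no homomorphism from a functional local target. Its point is irreflexive, since $\mathsf T$ does not map to it. Taking $H=H_0$ proves the first assertion.

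Now suppose that there is no proper fork. We claim that *either $L$ or $\mathsf E$ maps to $(H,h)$.* Whenever $|P_j|\geq2$, we must have $j\in J$, and $P_j$ must consist of $h$ and one other element. We may assume that this happens for some $k$, say $P_k=\{h,x\}$.

Let $p=\gcd J$. All large multiples of $p$ belong to $J$. By (3), any two sets $P_j$ with indices congruent modulo $p$ are contained in a third with index in the same class. Hence $P_j\subseteq\{h,x\}$ when $p$ divides $j$. For each nonzero residue $r$, there is $y_r$ such that $P_j=\{y_r\}$ whenever $j\equiv r$.

Suppose that $p=1$. Since $h$ is irreflexive, (1) gives $h\to x\to h$. If $x$ were irreflexive too, the $P_j$ would alternate between $\{h\}$ and $\{x\}$. So $x\to x$, and $\mathsf E$ maps to $(H,h)$.

Suppose that $p\ge2$. By (1),
$$h\to y_1\to\cdots\to y_{p-1},\qquad y_{p-1}\to h,\qquad y_{p-1}\to x.$$
Let $q$ be the greatest common divisor of the differences $j-j'$ with $(j,j')\in\Omega$; it divides $p$. Form a graph $G$ on $\mathbb Z_p$ by joining distinct residues that differ by one of these differences. Its components are the classes modulo $q$. By (2), $y_r=y_{r'}$ for adjacent nonzero $r,r'$, and $y_r\in\{h,x\}$ if $r$ is adjacent to 0.

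- If $q\ge2$, then $q-1$ and $p-1$ lie in one component, which does not contain 0. So $y_{q-1}=y_{p-1}$, and $H$ has a closed walk of length $q$ at $h$. Since $[j]\mapsto j\bmod q$ is well defined, $L$ maps to $(H,h)$.
- If $q=1$, then $G$ is connected. Deleting a leaf of a spanning tree leaves it connected, so, by translation, deleting 0 does too. All the $y_r$ therefore equal $y_1$, which is not $h$ and so is $x$. Thus $\mathsf E$ maps to $(H,h)$.

This proves the claim. In particular, $\mathsf E$ maps to $H_0$. No functional local target can then have an irreflexive point, for it would map to $\mathsf E$ and on to $H_0$. By the claim, $\mathsf E$ maps to every finite target with an irreflexive point, while $\mathsf T$ maps to the others. Both $\mathsf E$ and $\mathsf T$ are targets of every active condition, so the condition is thin. ∎

**Theorem 4.2:** *Fix a specification, for either approach, and consider two properties:*

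*(i) the condition of every active agent is deterministic;*

*(ii) at most two agents are active, and their conditions are thin.*

*(a) If (i) or (ii) holds, satisfiability is in NP/poly. It is NP-complete if all conditions are standard, or if (ii) holds, or if (i) holds and each agent's one-agent satisfiability problem is in NP.*

*(b) If at least two agents are active and both (i) and (ii) fail, satisfiability is PSPACE-hard.*

*Proof.* For (a), NP-hardness is inherited from propositional logic. For the upper bounds, we show that linearly many types suffice in Theorem 3.2.

Let $\varphi$ be satisfiable, let $\Sigma$ be its set of subformulas, and let $H$ be the set of types realized in a model of $\varphi$. For each $t\in H$ and each $i$, choose a local target with a homomorphism to $(H,\to_i,t)$. Use $\mathsf O$ for a nonserial condition, $\mathsf T$ for a reflexive one, and $\mathsf D$ for an active transitive or Euclidean one. For the remaining agents, use the frames supplied by (i) or by (ii). Glue these frames, starting at a world $w_0$ whose label contains $\varphi$. The labeling $\lambda$ preserves all edges.

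The *prefix* of an occurrence of a subformula is the word of agents in the $K$-operators above it, read from the outside in. Let $\mathit{Rel}(u)$ consist of the subformulas having an occurrence whose prefix labels a walk from $w_0$ to $u$. Let $Y=\{u:\mathit{Rel}(u)\neq\varnothing\}$. Under (i), a word labels at most one walk from $w_0$, so $|Y|\le|\varphi|$. Under (ii), each world has at most two neighbors other than itself, so $|Y|\le2|\varphi|+1$.

Define new labels $\lambda'$. Outside $Y$, use the type containing no primitive proposition and no $K$-formula. For $u\in Y$, keep the primitive propositions and put
$$\lambda'(u)/i=\{\psi\in\lambda(u)/i:\ \psi\in \mathit{Rel}(v)\text{ for all }v\in R_i(u)\}. \tag{$*$}$$
If $K_i\psi\in \mathit{Rel}(u)$, then $\psi\in \mathit{Rel}(v)$ for every $v\in R_i(u)$. By induction on formulas, $\lambda'(u)$ and $\lambda(u)$ therefore agree on $\mathit{Rel}(u)$. Hence $\varphi\in\lambda'(w_0)$, and $uR_iv$ implies $\lambda'(u)/i\subseteq\lambda'(v)$.

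The mode requirements need checking only on the edge $u\to v$ from 0 to 1 in a copy of $\mathsf D$. If $u\in Y$, both sets of known formulas have been intersected with $\mathit{Rel}(v)$, which preserves inclusions. If $u\notin Y$, then $v\notin Y$, since walks to $v$ pass through $u$ and initial segments of prefixes are prefixes. In that case both sets are empty.

So $\lambda'$ preserves edges, and its range $H'$ has at most $2|\varphi|+2$ members. Each $(H',\to_i,t)$ receives a homomorphism from a local target that is $\mathsf O$, $\mathsf E$, or functional. Here we move the point forward in a functional component, and use $\mathsf T$ at world 1 of $\mathsf E$.

Put $d=\max(3,|\varphi|)$. Call $\mathsf O$, $\mathsf E$, and the pointed functional frames with at most $d+1$ worlds *shapes*. There are $O(d^2)$ shapes up to isomorphism. A larger functional local target can be cut to its first $d+1$ worlds, with a loop on the last. The result is a $d$-target, and the restricted map to $H'$ is a $d$-homomorphism.

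A certificate for $\varphi$ thus consists of $H'$ and, for each $t\in H'$ and each $i$, a shape with a $d$-homomorphism to $(H',\to_i,t)$. By Theorem 3.2, it establishes satisfiability provided that its shapes are $d$-targets of the respective conditions. The list of such shapes is advice of polynomial length. If the one-agent problems are in NP, a shape can instead be certified by the satisfiability of its formula $\chi_i$. Under (ii), or for standard conditions, no test is needed: each agent uses a fixed set of local targets among our five small frames or, for KD, the truncated path. This proves (a).

For (b), Proposition 4.1 lets us renumber the agents so that agent 1 has a fork, agent 2 is active, and one of the following holds:

- (A) the fork is proper;
- (B) agent 3 is also active;
- (C) $m_2=\varnothing$, and $\mathcal F_2$ has a functional local target $L$ with at least three worlds.

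Indeed, suppose that no active agent has a proper fork and exactly two agents are active. Take agent 1 to be nondeterministic. Her condition is thin, so $\mathcal F_2$ is not. Hence $\mathcal F_2$ is deterministic, and is neither transitive nor Euclidean. Since $\mathsf T,\mathsf D,\mathsf B$ are the only pointed functional frames with at most two worlds, (C) follows.

Let $K_\tau$ be $K_2$, $K_2K_3$, or $K_2K_1K_2$ in cases (A), (B), or (C), respectively, and let $\tau$ be the corresponding word. Using the data of the fork, put
$$\gamma=\chi_1(H,h,d)\wedge\bigwedge_{j\le d}K_1^j\bigvee_{x\in P_j}c_x,\qquad \Box\psi=K_1^k\big((c_a\vee c_b)\Rightarrow K_\tau\psi\big).$$
An *$a$-child* of $u$ is the endpoint of a $\tau$-walk from some $v\in R_1^k(u)$ satisfying $c_a$; define *$b$-child* similarly. If $\Box\psi$ holds at $u$, then $\psi$ holds at all children of $u$. If $\gamma$ holds at $u$ in an $\mathcal S$-structure, the coloring is a $d$-homomorphism whose profile is contained in that of the fork. By minimality the profiles are equal. Since the agents in $\tau$ are serial, $u$ then has children of both kinds.

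Following Ladner [1977], we encode a quantified Boolean formula $Q_1p_1\cdots Q_Np_N\,\theta$, whose variables do not occur in the $c_x$. For $0\le r<N$, let $\theta_r$ be the conjunction of

- $\gamma$;
- $(p_j\Rightarrow\Box p_j)\wedge(\neg p_j\Rightarrow\Box\neg p_j)$, for $1\le j\le r$;
- $K_1^k\big((c_a\Rightarrow K_\tau p_{r+1})\wedge(c_b\Rightarrow K_\tau\neg p_{r+1})\big)$, if $Q_{r+1}=\forall$.

The fork is fixed, so
$$\Psi=\bigwedge_{r<N}\Box^r\theta_r\wedge\Box^N\theta$$
can be computed in polynomial time.

Suppose that $\Psi$ holds at some world. Each of its descendants in generation $r<N$ has children, and they inherit its values of $p_1,\dots,p_r$. If $Q_{r+1}=\forall$, both values of $p_{r+1}$ occur among them. Since $\theta$ holds in generation $N$, backward induction shows that the quantified formula is true.

Conversely, suppose that it is true. Glue, using the colored domain of the fork for agent 1; its point is irreflexive. In case (C), use $L$ for agent 2. Use a frame with an irreflexive point for every other active agent, and any permitted frame for the rest. Interpret $K_i$ as in a Kripke structure. Then $\gamma$ holds at every root of a 1-component, and $\Box\psi$ says exactly that $\psi$ holds at all children.

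We find a nonempty set $U$ of roots of 1-components that is closed under children, and in which a child determines its parent $u$ and the intermediate world $v$.

- In case (A), let $U$ contain all roots of 1-components. By properness $v\neq u$, so $v$ is the root of its 2-component. The child was created in that component, so it lies in $U$ and determines $v$.
- In case (B), let $U$ contain the worlds that are roots of both their 1- and 2-components. Whether or not $v=u$, the world $v$ is the root of its 2-component. Both steps of $\tau$ lead from the root of a component to a world created in it. So the child lies in $U$, and both steps can be retraced uniquely.
- In case (C), call the first three worlds of $L$ positions 0, 1, 2, and let $U$ contain the worlds at position 1 of their 2-components. Then $v$ is at position 1 if $v=u$, and at position 0 otherwise. Its 2-successor is at position 2 or 1, respectively, so it determines $v$ and is the root of its 1-component. The remaining two steps lead from roots to worlds created in their components. They end at position 1 and can be retraced uniquely.

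In each case, $u$ is recovered as the root of the 1-component of $v$. Children are created at later stages than their parents, so the descendants of a fixed $u_0\in U$ form a tree.

Assign truth values down this tree. A world in generation $r+1$ inherits $p_1,\dots,p_r$. If $Q_{r+1}=\forall$, make $p_{r+1}$ true at $a$-children and false at $b$-children. Otherwise, choose a value that keeps the remaining quantified formula true. Then $\Psi$ holds at $u_0$.

In cases (A) and (B), we have built an $\mathcal S$-structure. In case (C), every point of $L$ gives a local target and $m_2=\varnothing$. The realized types therefore satisfy Theorem 3.2(c), and $\Psi$ is again $\mathcal S$-satisfiable. ∎

For example, suppose that every agent's frames are the disjoint unions of copies of $\mathsf E$. This condition is thin. It is not deterministic: since $R(0)=\{1\}$ and $R^2(0)=\{0,1\}$, every functional local target has a reflexive point, and so none maps to $\mathsf E$. Satisfiability is thus NP-complete with two such agents and PSPACE-hard with three. With KD45 or S5 agents it is NP-complete for every $n$, although the corresponding normal logics are PSPACE-complete for $n\ge2$ [Halpern and Moses 1992].

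## 5 Adding Probability

Following Fagin, Halpern, and Megiddo [1990] and Fagin and Halpern [1994], we add *$i$-likelihood formulas*
$$a_1\ell_i(\psi_1)+\cdots+a_k\ell_i(\psi_k)\ge c$$
with integer coefficients. HP require the $\psi_j$ to be propositional. Here they are arbitrary, and count as subformulas. Depth counts $\ell_i$ as well as $K_i$. An *$i$-formula* is an $i$-likelihood formula or a formula $K_i\psi$.

All relations are now transitive and Euclidean. An agent is *KD45* if her relation is required to be serial and *S5* if it is required to be reflexive. Impossible-worlds structures have mode $\{4,5\}$, and for them we also allow *KD45$^-$* agents, with neither requirement. Different agents may be of different kinds.

A *probabilistic* structure adds a discrete distribution $\mu_{i,w}$ on the worlds that $i$ considers possible at $w$, including the impossible ones. It is *introspective*: $wR_iv$ implies $\mu_{i,v}=\mu_{i,w}$. At $w$, the term $\ell_i(\psi)$ denotes the probability of the worlds where $\psi$ is true. As in HP, worlds may have probability 0.

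Let $\mathrm{AX}_0$ consist of *Prop*, *MP*, and the following axioms.

- (*Ineq*) All instances of valid Boolean combinations of linear inequalities.
- (*Bound*) $0\le\ell_i(\varphi)\le1$.
- ($KL^=$) $K_i\varphi\Rightarrow\ell_i(\varphi)=1$.

HP's axiom *KL* has only the conclusion $\ell(\varphi)>0$, which is too weak. To see this, make $p$ true, make $K\psi$ true only for $\psi=p$, and evaluate likelihoods by a distribution giving $p$ probability $1/2$. This assignment satisfies their probability axioms, *KL*, and *Ver*, from which all their other axioms follow. It falsifies the valid formula $Kp\Rightarrow\ell(p)=1$.

For awareness, let $\mathrm{AX}_{aw}$ extend $\mathrm{AX}_0$ as follows. The first two items are standard [Fagin and Halpern 1994].

- (*Prob*) $\ell_i(\mathit{true})=1$; $\ \ell_i(\varphi\wedge\psi)+\ell_i(\varphi\wedge\neg\psi)=\ell_i(\varphi)$; and from $\varphi\Leftrightarrow\psi$ infer $\ell_i(\varphi)=\ell_i(\psi)$.
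- (*Int*) $\beta\Rightarrow\ell_i(\beta)=1$, if $\beta$ is an $i$-likelihood formula or the negation of one.
- For each S5 agent $i$, both $Ver_i$ and $\ell_i(K_i\varphi)>0\Rightarrow\varphi$.

**Theorem 5.1:** *$\mathrm{AX}_{aw}$ is sound and complete for the nested language with respect to probabilistic awareness structures with KD45 and S5 agents.*

*Proof.* The last axiom is sound because positive probability gives a successor satisfying $K_i\varphi$, and $R_i$ is symmetric. *Int* is sound by introspection. Soundness of the rest is immediate.

For completeness, we first derive
$$\ell_i(K_i\psi)>0\Rightarrow\ell_i(\psi)=1. \tag{$\dagger$}$$
Let $\beta$ be $\neg(\ell_i(\psi)\ge1)$. By $KL^=$, we can prove $K_i\psi\Rightarrow\neg\beta$, and hence $\ell_i(K_i\psi)\le1-\ell_i(\beta)$. Now *Int* and *Bound* give $(\dagger)$.

Fix $\varphi$, and let $\Sigma_k$ be its set of subformulas of depth at most $k$. Call every $\Sigma_0$-type *good*. For $k\ge1$, call a $\Sigma_k$-type $s$ *good* if, for each $i$, there is a distribution $\nu$ on good $\Sigma_{k-1}$-types with the properties below. Here $\nu(\psi)$ is the probability of the types containing $\psi$, and $t,t'$ range over the support of $\nu$.

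- (G1) The numbers $\nu(\psi)$ satisfy exactly those $i$-likelihood formulas of $\Sigma_k$ that belong to $s$.
- (G2) $s$ and $t$ agree on the $i$-likelihood formulas in $\Sigma_{k-1}$.
- (G3) $s/i\cup t/i\subseteq t'$.
- (G4) If $i$ is S5, then $s/i\cup t/i\subseteq s$.

We show by induction on $k$ that a consistent type $s$ is good. Let $H$ be the set of consistent $\Sigma_{k-1}$-types. Repeated use of *Prob* proves
$$\sum_{t\in H}\ell_i(\hat t)=1,\qquad \ell_i(\psi)=\sum_{t\in H,\ \psi\in t}\ell_i(\hat t)\quad(\psi\in\Sigma_{k-1}).$$
From $\hat s$ we can also derive

- each $i$-likelihood formula of $\Sigma_k$ or its negation, according to $s$;
- $\ell_i(\beta)=1$ or $\ell_i(\beta)=0$, according to $s$, for each $i$-likelihood formula $\beta\in\Sigma_{k-1}$;
- $\ell_i(\psi)=1$ for $\psi\in s/i$, and $(\dagger)$ for $K_i\psi\in\Sigma_{k-1}$;
- if $i$ is S5, $\ell_i(K_i\psi)=0$ whenever $K_i\psi\in\Sigma_{k-1}$ and $\psi\notin s$.

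Together with $\ell_i(\hat t)\geq0$, these finitely many constraints have a real solution, since otherwise *Ineq* would refute $\hat s$. Let $\nu(t)$ be the value of $\ell_i(\hat t)$. The four items give (G1)–(G4), with $Ver_i$ supplying $s/i\subseteq s$.

It remains to realize a good type, which we do by gluing. At a world $u$ labeled by a good $\Sigma_k$-type with $k\ge1$, the $i$-component has one new world for each type in the support of $\nu$. Every world of the component has distribution $\nu$ on the new worlds. Its successors are the new worlds, together with $u$ if $i$ is S5. For $k=0$, use a single reflexive world. Read $\pi$ off the labels, and put $\mathcal A_i(u)=\lambda(u)/i$.

We claim that a world labeled by a $\Sigma_k$-type satisfies $\psi\in\Sigma_k$ iff its label contains $\psi$. We use induction on $\psi$. The arguments of an $i$-formula of $\Sigma_k$ lie in $\Sigma_{k-1}$, and all labels in the world's $i$-component have index at least $k-1$. So the induction hypothesis applies to these arguments throughout the component. The likelihood case then follows from (G1) and (G2), and the knowledge case from (G3), (G4), and the definition of $\mathcal A_i$. ∎

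For impossible worlds, let $\mathrm{AX}_{imp}$ extend $\mathrm{AX}_0$ with $Ver_i$ for each S5 agent and with the following rule for each KD45 agent.

- ($IC_i$) From $\neg(\bigwedge\Gamma\wedge\beta)$ infer $\neg(K_i\Gamma\wedge\beta)$, if $\beta$ is a conjunction of $i$-formulas and their negations.

**Theorem 5.2:** *$\mathrm{AX}_{imp}$ is sound and complete for the nested language with respect to probabilistic impossible-worlds structures with KD45$^-$, KD45, and S5 agents.*

*Proof.* The rule $IC_i$ is sound because every world has a possible successor, at which the same $i$-formulas hold. The axioms are clearly sound.

For completeness, let $\Sigma$ be the set of subformulas of a consistent formula $\varphi$. Call a type $s$ *feasible* if, for each $i$, there are numbers $x_\psi\in[0,1]$, for $\psi\in\Sigma$, that equal 1 on $s/i$ and satisfy exactly the $i$-likelihood formulas of $\Sigma$ that belong to $s$. Consistent types are feasible, by $\mathrm{AX}_0$. Now write $s\to_it$ if $s/i\subseteq t$ and $s,t$ contain the same $i$-formulas.

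Suppose that a frame meeting the agents' conditions has an edge-preserving labeling $\lambda$ by feasible types. We realize the labels as follows. At $u$, choose the numbers $x_\psi$ for agent $i$ as a function of the $i$-formulas in $\lambda(u)$. Identify impossible worlds with sets of formulas, and let $I_i(u)$ consist of $\lambda(u)/i$ and the finitely many sets
$$C_r=\{\psi\in\Sigma:x_\psi\ge r\},\qquad 0<r\le1.$$
Let $\mu_{i,u}$ be the distribution of $C_r$ when $r$ is uniform on $(0,1]$. (HP also use a chain of impossible worlds.)

Both $I_i$ and $\mu_i$ are constant along $R_i$. The probability of $\psi$ is $x_\psi$, and the intersection of the members of $I_i(u)$ is $\lambda(u)/i$. By induction on formulas, every possible world has its label as its type.

Such a labeled frame is obtained by gluing over the consistent types. For KD45$^-$ agents use $\mathsf O$. For S5 agents use $\mathsf T$, since $Ver_i$ gives $s\to_is$. For KD45 agents, apply $IC_i$ with $\Gamma=s/i$ and with $\beta$ describing all the $i$-formulas of $\Sigma$ according to $s$. As in Theorem 3.4, this gives a consistent $t$ with $s\to_it$. Since $t/i=s/i\subseteq t$, we also have $t\to_it$, so we can use $\mathsf D$. ∎

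**Corollary 5.3:** *For the nested language and the structures of this section:*

*(a) satisfiability in probabilistic impossible-worlds structures is NP-complete for every $n$;*

*(b) satisfiability in probabilistic awareness structures is NP-complete for $n=1$ and PSPACE-complete for $n\ge2$.*

*Proof.* All these problems are NP-hard. For (a), start with the labeled frame of Theorem 5.2. Define $\mathit{Rel}$ and $Y$ as in Theorem 4.2, using only occurrences outside the scope of every $\ell_i$. Then $|Y|\le|\varphi|$. On $Y$, apply $(*)$ and leave the likelihood formulas unchanged. Feasibility is preserved, since fewer formulas are known. Edges within $Y$ are preserved by the earlier argument, and $\varphi$ remains in the label of $w_0$.

Delete the worlds outside $Y$. A world that loses its $i$-successor has $\lambda'(u)/i=\varnothing$ and is alone in its $i$-component, so we can give it an $i$-loop. The result is a labeled frame of the required kind with at most $|\varphi|$ worlds. We can guess it and test feasibility by linear programming.

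For the upper bounds in (b), the proof of Theorem 5.1 shows that a type is satisfiable iff it is good. By Carathéodory's theorem, the support of $\nu$ can be reduced to at most $|\Sigma_{k-1}|+1$ types without changing any $\nu(\psi)$. Conditions (G2)–(G4) survive this reduction. So we guess a small support, check (G2)–(G4), test (G1) by linear programming, and recursively check the supporting types one at a time. This takes nondeterministic polynomial space, which equals PSPACE. If $n=1$, the construction stops after one component. The recursive checks are then unnecessary, and the problem is in NP.

For the lower bound, ordinary two-agent KD45 has the finite model property and a PSPACE-hard satisfiability problem [Halpern and Moses 1992]. Following Halpern [1991], translate belief in $\psi$ recursively as $\ell_i(\psi)\ge1$. In a probabilistic awareness structure, the supports of the distributions define serial, transitive, Euclidean relations. Hence a model of the translation gives a KD45 model of the original formula.

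Conversely, given a finite KD45 model, let $\mu_{i,w}$ be uniform on $R_i(w)$. If $i$ is to be S5, enlarge her relation to $\{(w,v):R_i(w)=R_i(v)\}$. Give any further agents the identity relation and point masses. With any choice of awareness sets, the result satisfies the translation. ∎

## 6 Conclusion

With unrestricted awareness, a frame condition matters only through the finite graphs to which its frames map locally. Impossible worlds give a different logic exactly when introspection extends to them for an agent whose frames are serial but not all reflexive. For the standard conditions, adding agents leaves satisfiability NP-complete. With nested probability and KD45 or S5 agents, this remains true for impossible worlds, while awareness leads to PSPACE-completeness.

Several cases lie outside these results. Theorem 4.2 does not classify a single active agent whose condition is neither deterministic nor thin, and it gives no upper bound in the PSPACE-hard cases. We have not considered conditions that link different agents. Our probabilistic constructions use worlds of probability 0, so requiring full support would call for a separate analysis.
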